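# Global Convergence of GIANT-ADMM and Jacobi-ADMM: The Exact Range of Growth Exponents and an Explicit Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** GIANT-ADMM and Jacobi-ADMM are distributed Newton-type methods for consensus optimization over connected undirected graphs. They are known to converge semi-globally, with unspecified small gains, for strongly convex costs with Lipschitz gradients. We determine when their convergence is global. On ideal networks, for costs with Hessians comparable to $(1+|x|)^{p-2}I$, all sufficiently small gains guarantee convergence from every initial condition if and only if $1<p\le2$. In this range convergence is linear, and the timescale gain may take any value in $(0,2)$ provided the stepsize is small. For $p>2$ we construct unbounded trajectories, and we show that a local clipping restores global linear convergence. For strongly convex costs with Lipschitz gradients we also give explicit gains and a mean-square rate, valid under i.i.d. packet losses and equiprobable random activations. This rate scales with the square root of the spectral gap, which is optimal on rings.

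**Keywords:** distributed optimization, Newton method, ADMM, global stability

## 1 Introduction

Second-order distributed methods let each agent rescale an estimate of the global gradient by its own curvature. Network-GIANT [11], which derives from [16], obtains this estimate by dynamic average consensus. ADMM is an alternative consensus protocol that tolerates asynchrony and packet losses [1, 2]. It was combined with gradient steps in [4], with momentum in [14], and with Newton-type steps by Carnevale, Bastianello, Notarstefano and Carli [5], who introduced GIANT-ADMM and Jacobi-ADMM.

The main result of [5] assumes an ideal network and $\mathcal C^3$, strongly convex local costs with Lipschitz gradients. It gives linear convergence when a timescale gain $\gamma$ and a stepsize $\delta$ lie below unspecified thresholds that depend on the initial condition.

Global results are available for related schemes when the gradients are Lipschitz. The first-order scheme is treated in [4], also over lossy networks, without an explicit rate. Bounded quasi-Newton matrices with average consensus are treated in [18], and an explicit rate for Network-GIANT is given in [6]. Without Lipschitz gradients, centralized Newton methods are studied in [10], a distributed one initialized at the local minimizers in [17], and clipped gradient tracking for nonconvex costs in [3, 12].

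We strengthen [5, Th. 1] in three ways.

1. On ideal networks, the algorithms converge globally and linearly for every $\gamma\in(0,2)$ and small $\delta$, for costs with growth exponent $1<p\le2$. The costs of [5] have $p=2$, while $p<2$ allows costs whose sum is not strongly convex. A clipped variant covers all $p>2$.
2. With Lipschitz gradients, a strongly convex sum and uniformly conditioned preconditioners, we give explicit gains and rates, also over random lossy networks. On a ring of $N$ agents with condition number $\kappa$, we need $O(\kappa^2N)$ iterations per digit. The bound of [6] is at best of order $\kappa^{9/2}N^4$.
3. The range $1<p\le2$ is exact for the unmodified algorithms. For $p>2$ they can diverge even with identical costs on which Newton's method converges globally.

Section 2 fixes the assumptions and Section 3 states the results. Section 4 contains the proofs, and Section 5 applies the results to regression.

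**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones of suitable size. We set $J:=\mathbf 1\mathbf 1^\top/N$ and $\Pi:=I-J$. Matrices indexed by agents or links, and inner products with $\mathbf 1$, act separately on each of the $n$ coordinates. A superscript $+$ denotes the next iterate and $\Delta v:=v^+-v$. In one-step estimates, $\mathbb E$ is conditional on the past.

## 2 Problem Setup

A network of $N\ge2$ agents minimizes $f:=\frac1N\sum_if_i$ over $\mathbb R^n$, and only agent $i$ knows $f_i$. Agent $i$ has neighbors $\mathcal N_i$ and degree $d_i$.

**Assumption 1.** *[Graph] Communication takes place over a fixed connected undirected graph.* □

Let $d$ be the largest degree and $\lambda\le2d$ the smallest positive eigenvalue of the Laplacian $\mathcal L$. For $p\in\mathbb R$, let
$$\varphi(r):=(1+r)^{p-2},\qquad\psi(r):=r\varphi(r).$$
We say that $\mathcal C^2$ costs have *growth $p$* if, for some $c,L>0$,
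$$c\,\varphi(|x|)I\preceq\nabla^2f_i(x)\preceq L\,\varphi(|x|)I\quad\text{for all }i,x.\tag{1}$$
Our convergence result needs less than (1).

**Assumption 2.** *[Growth] The costs are $\mathcal C^2$, and there are $p>1$ and $c,L>0$ such that:*

*(i) $\nabla^2f_i(x)\succeq c\,\varphi(|x|)I$ for all $i,x$;*

*(ii) $|\nabla f_i(x)-\nabla f_i(x')|\le L|x-x'|\max\{\varphi(|x-x'|),\varphi(|x|+|x'|)\}$ for all $i,x,x'$;*

*(iii) for every $x$, some agent has $\nabla^2f_i\preceq L\varphi(|x|)I$ on the ball with center $x$ and radius $c(1+|x|)$.* □

For $p>1$, the ratio $\psi'/\varphi=r\psi'/\psi$ lies between $\nu:=\min\{1,p-1\}$ and $\bar\nu:=\max\{1,p-1\}$. Hence, for $0<k\le1$,
$$k^{\bar\nu}\psi(r)\le\psi(kr)\le k^\nu\psi(r),\qquad\psi(r)/\bar\nu\le\int_0^r\varphi\le\psi(r)/\nu.\tag{2}$$
By (i) and (2), $f$ is strictly convex and coercive. We denote its minimizer by $x^\star$ and set $F:=f-f(x^\star)$.

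Growth $p>1$ implies Assumption 2, with other constants. Only (ii) for $p<2$ needs an argument. On a line parametrized by arclength $t$, the norm is at least $|t-t_0|$ for some $t_0$. So the integral of $\varphi(|\cdot|)$ over a segment of length $\ell$ is at most $2\int_0^\ell\varphi\le2\psi(\ell)/\nu$.

## 3 GIANT-ADMM and Jacobi-ADMM

We write the link variables of [5] as $z_{ij}=\rho\,\mathrm{col}(a_{ij},b_{ij})$. With $\rho>0$, $\alpha\in(0,1)$ and $\gamma,\delta>0$, agent $i$ computes
$$y_i=\frac{x_i+\rho\sum_{j\in\mathcal N_i}a_{ij}}{1+\rho d_i},\qquad s_i=\frac{\nabla f_i(x_i)+\rho\sum_{j\in\mathcal N_i}b_{ij}}{1+\rho d_i},\qquad u_i=H_i^{-1}s_i,\tag{3a}$$
$$x_i^+=x_i+\gamma\xi_i(y_i-x_i-\delta u_i),\tag{3b}$$
$$a_{ij}^+=a_{ij}+\alpha\xi_{ij}(2y_j-a_{ij}-a_{ji}),\qquad b_{ij}^+=b_{ij}+\alpha\xi_{ij}(2s_j-b_{ij}-b_{ji}).\tag{3c}$$
The binary variables $\xi_i$ and $\xi_{ij}$ record whether agent $i$ updates its estimate and whether it processes a packet from $j$. The network is *ideal* if they all equal $1$. In that case $H_i=\nabla^2f_i(x_i)$ gives GIANT-ADMM, and $H_i=\operatorname{diag}\{\nabla^2f_i(x_i)\}$ gives Jacobi-ADMM. Any bound on a Hessian by a multiple of $I$ passes to its diagonal, so we treat the two together.

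The *clipped* variants use
$$u_i=\min\Big\{1,\frac{1+|x_i|}{|H_i^{-1}s_i|}\Big\}H_i^{-1}s_i.\tag{4}$$
Clipping a tracked direction is a known device [3, 12]. Here it acts on the Newton direction, and its radius grows with $|x_i|$.

**Theorem 1.** *Let Assumptions 1 and 2 hold on an ideal network, and fix $\rho>0$, $\alpha\in(0,1)$. Consider GIANT-ADMM or Jacobi-ADMM, unmodified if $1<p\le2$ and clipped if $p>2$. There exist $\bar\delta,c_1,c_2>0$ and a vector $b^\star$ such that, for all $\gamma\in(0,2)$, all $\delta\in(0,(2-\gamma)\bar\delta]$ and all initial conditions,*
$$|x_i^t-x^\star|\le c_1R^0(1-c_2\gamma\delta)^t,\tag{5}$$
*where $R^0:=|x^0-\mathbf 1x^\star|+|a^0-\mathbf 1x^\star|+\psi^{-1}(|b^0-b^\star|)$.* □

The case $p=2$ contains [5, Th. 1], whose constants we read as depending on $\rho$ and $\alpha$, as its proof requires. The next result makes the constants explicit for smooth costs. It allows general preconditioners and nonconvex local costs.

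**Assumption 3.** *[Smooth costs] Each $\nabla f_i$ is $L$-Lipschitz and $f$ is $\mu$-strongly convex. The matrices $H_i^t$ are symmetric, may depend on the past in any way, and satisfy $hI\preceq H_i^t\preceq\bar hI$ with $h>0$.* □

**Assumption 4.** *[Random network] The vector of all $\xi_i^t,\xi_{ij}^t$ is independent of the past, and its law does not depend on $t$. Its entries may be correlated, and satisfy $\mathbb E\xi_i=\beta_0>0$ and $\mathbb E\xi_{ij}=\beta_{ij}\ge\beta>0$.* □

Ideal networks have $\beta_0=\beta=1$. Define
$$\tau:=\frac{\rho d+1/(\rho\lambda)}{\alpha(1-\alpha)\beta}.$$
The numerator is at least $2\sqrt{d/\lambda}>1$, so $\tau>4$.

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold, with $\gamma\le1/(20\tau)$ and $\delta\le h/(12L)$. For every initial condition of (3) there is $C_0$ such that*
$$\frac1N\sum_i\mathbb E|x_i^t-x^\star|^2\le C_0\Big(1-\frac{\beta_0\gamma\delta\mu}{2\bar h}\Big)^t.$$
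*If $x_i^0=a_{ij}^0=\hat x$ and $b_{ij}^0=0$ for all $i,j$, one can take $C_0=\frac{16}\mu\big(F(\hat x)+\frac1{NL}\sum_i|\nabla f_i(\hat x)|^2\big)$.* □

For the costs of [5], which satisfy $cI\preceq\nabla^2f_i\preceq LI$, let $\kappa:=L/c$. Take $\alpha=1/2$, $\rho=1/\sqrt{d\lambda}$ and the largest admissible gains. Both algorithms then reach mean-square error $\epsilon$ within
$$O\Big(\frac{\kappa^2}{\beta_0\beta}\sqrt{\frac d\lambda}\,\log\frac{C_0}\epsilon\Big)\tag{6}$$
iterations. GIANT-ADMM commutes with linear changes of variables. For it, $\kappa$ may therefore be any number with $S\preceq\nabla^2f_i(x)\preceq\kappa S$ for a fixed $S\succ0$, with the error and $C_0$ computed in the variables $S^{1/2}x$.

For comparison, [6, Ths. 1–2] certify at best order $\kappa^{9/2}/(1-\sigma)^2$ iterations per digit for Network-GIANT on ideal networks, where $1-\sigma$ is the spectral gap of the mixing matrix. A square-root dependence on the gap is known for synchronous averaging by ADMM [8] and for multi-step first-order methods [13]. The latter have a better dependence on the ordinary condition number, and we make no optimality claim in $\kappa$.

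The network factor in (6) is optimal on rings, where it has order $N$. Indeed, let $N$ be even, and give one half of the ring the cost $\frac12(x\mp1)^2$ and the other half $\frac12x^2$. Then $\kappa=1$, $x^\star=\pm\frac12$, and $C_0=10$ for $\hat x=0$. Under any algorithm, at least $N/4$ agents cannot know the sign during the first $N/8$ rounds. For one of the two signs, the mean-square error is then at least $1/16$.

We finally show that the restriction on $p$ in Theorem 1 is necessary.

**Theorem 3.** *Consider an ideal network on a connected regular bipartite graph, and fix $\rho>0$, $\alpha\in(0,1)$. Let $n=1$ and $f_i=f$, where $f'(0)=0$ and $f''(x)=(1+x^2)^{(p-2)/2}$. The two unmodified algorithms coincide, and the following hold.*

*(a) If $p\le1$, then for all $\gamma\in(0,2)$ and $\delta\in(0,1]$ there is a trajectory with $x^{t+1}=-x^t\ne0$.*

*(b) If $p>2$, there are $\gamma_0,\delta_0>0$ such that, for all $\gamma\in(0,\gamma_0]$ and $\delta\in(0,\delta_0\gamma^{p-1}]$, some trajectory with $a^0=b^0=0$ has unbounded $x^t$.*

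*(c) If $p>3$, then for all $\gamma\in(0,1)$ and $\delta\in(0,1]$, $|x^{2t}|$ grows doubly exponentially for a nonempty open set of initial conditions.* □

Theorems 1 and 3 give the following characterization.

**Corollary 1.** *For either unmodified algorithm on ideal networks, the following statement is true if and only if $1<p\le2$. For every connected graph, all costs of growth $p$ whose sum has a minimizer, and all $\rho>0$, $\alpha\in(0,1)$, there are $\bar\gamma,\bar\delta>0$ such that the estimates converge to that minimizer from every initial condition whenever $\gamma\in(0,\bar\gamma)$ and $\delta\in(0,\bar\delta)$.* □

For $p>2$ the failure is caused by decentralization: on the same cost, each centralized Newton step multiplies $|x|$ by at most $1-1/(p-1)$. Part (c) covers the cost $x^2/2+x^4/12$ on the 20-agent ring, with the gains used in the simulations of [5]. For $2<p\le3$, we do not exclude that particular gains outside the range in (b) make all trajectories converge.

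## 4 Convergence Analysis of GIANT-ADMM and Jacobi-ADMM

Section 4.1 gives an energy identity for the ADMM blocks, and Section 4.2 bounds their tracking error. Section 4.3 isolates the weighted mean that performs the descent. Sections 4.4–4.6 prove the three theorems. Auxiliary symbols are local to each proof.

### 4.1 Aggregate Form

Define $(Ay)_{ij}:=y_i$ and $(Pa)_{ij}:=a_{ji}$, so that $\|A\|^2=d$ and $\mathcal L=A^\top(I-P)A$. Let $\Xi:=\operatorname{diag}(\xi_{ij})$, $\Lambda:=\mathbb E\Xi$ and $G(x):=\mathrm{col}(\nabla f_i(x_i))$. The algorithm contains two copies of the system
$$y-v=\rho A^\top(a-Ay),\qquad\omega:=2PAy-(I+P)a,\qquad a^+=a+\alpha\Xi\omega.\tag{7}$$
One has input $v=x$. The other has input $G(x)$, state $b$ and output $s$.

As is usual for random coordinate updates [9], we weight by inverse probabilities and set $\langle a,a'\rangle_*:=\frac\rho\alpha\langle a,\Lambda^{-1}a'\rangle$. Then
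$$\mathbb E\|a^+\|_*^2-\|a\|_*^2=\rho\big(|a+\omega|^2-|a|^2\big)-\rho(1-\alpha)|\omega|^2.$$
Since $a+\omega=P(2Ay-a)$, this becomes
$$\mathbb E\|a^+\|_*^2-\|a\|_*^2=-4\langle y,y-v\rangle-\rho(1-\alpha)|\omega|^2,\tag{8}$$
which expresses the averagedness of relaxed ADMM [2].

Adding to $a$ an element of $Z:=\{z:Pz=-z,\ A^\top z=0\}$ changes neither $y$ nor $\omega$. Let $\pi$ be the $*$-orthogonal projector onto the $*$-orthogonal complement of $Z$. Since $\omega\perp Z$ in the Euclidean product, $\pi\Lambda\omega=\Lambda\omega$.

The state
$$\Gamma v:=AJv-\rho^{-1}(I-P)A\mathcal L^\dagger v$$
gives $y=Jv$ and $\omega=0$. Its two terms are Euclidean-orthogonal, so $|\Gamma v|^2\le(d+2/(\rho^2\lambda))|v|^2$ and
$$\|\Gamma v\|_*^2\le2\tau|v|^2.\tag{9}$$

### 4.2 Boundary Layer System

Let $e:=\pi(a-\Gamma v)$. By linearity, $y-Jv$ and $\omega$ are the outputs of (7) with state $e$ and zero input. Moreover,
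$$e^+=\Phi e-\pi\Gamma\Delta v,\qquad\Phi e:=\pi(e+\alpha\Xi\omega).$$
Define the dissipation $D(e):=4|y-Jv|^2+\rho(1-\alpha)|\omega|^2$. By (8),
$$\mathbb E\|\Phi e\|_*^2\le\|e\|_*^2-D(e).\tag{10}$$
To obtain decay on the time scale $\tau$, we add a cross term to the energy, as in the hypocoercivity method [15].

**Lemma 1.** *With zero input, $\sum_{t\ge0}\mathbb E\|e^t\|_*^2\le4\tau\|e^0\|_*^2$.*

*Proof.* Let $q:=(\alpha\Lambda)^{-1}e$. Then $q\perp Z$ and $\rho\langle q,e\rangle=\|e\|_*^2$. The vector $(I-P)q$ is antisymmetric under $P$ and orthogonal to $Z$. It therefore equals $(I-P)A\chi$ for a unique zero-mean $\chi$, which depends linearly on $e$. Since $|(I-P)A\chi|^2=2\langle\chi,\mathcal L\chi\rangle$,
$$|\chi|^2\le\frac2\lambda|q|^2,\qquad\rho|q|^2\le\frac{\|e\|_*^2}{\alpha\beta}.\tag{11}$$
We have $\mathbb Eq^+=q+\omega$. Since $(I-P)\omega=-2(I-P)Ay$, also $\mathbb E\chi^+=\chi-2\Pi y$. The quadratic form $B(e):=\rho\langle PA\chi,q\rangle$ thus satisfies
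$$\mathbb E\Delta B=\rho\langle PA\chi,\omega\rangle-2\rho\langle PA\Pi y,q\rangle+\mathbb EB(\Delta e).\tag{12}$$

The first equation of (7) reads $2y=\rho A^\top((I-P)e-P\omega)$. Take the inner product with $\chi$ and use $(I-P)e=2e-2PAy+\omega$. This gives
$$2\|e\|_*^2=2\langle\chi,y\rangle+\rho\langle q,2PAy-\omega\rangle+\rho\langle PA\chi,\omega\rangle.$$
Substituting (12),
$$2\|e\|_*^2=\mathbb E\Delta B-\mathbb EB(\Delta e)+2\langle\chi,y\rangle+\rho\langle q,2PA(I+\Pi)y-\omega\rangle.\tag{13}$$

By (11), $|B(e)|\le\sqrt{2d/\lambda}\,\|e\|_*^2/(\alpha\beta)\le(1-\alpha)\tau\|e\|_*^2$. Since $\mathbb E\|\Delta e\|_*^2\le\alpha\rho|\omega|^2$, we get $\mathbb E|B(\Delta e)|\le\alpha\tau D(e)$. By (11) and the Cauchy–Schwarz inequality, the last two terms of (13) sum to at most
$$\frac{\|e\|_*}{\sqrt{\alpha\beta}}\Big[\Big(\sqrt{\tfrac2{\rho\lambda}}+2\sqrt{\rho d}\Big)2|y|+\sqrt\rho\,|\omega|\Big]\le\|e\|_*\sqrt{7\tau D(e)}\le\|e\|_*^2+\tfrac74\tau D(e).$$
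Hence $\|e\|_*^2\le\mathbb E\Delta B+(\alpha+\frac74)\tau D(e)$. Summing over time and using (10) bounds the series by $(2(1-\alpha)+\alpha+\frac74)\tau\|e^0\|_*^2$. □

**Lemma 2.** *There is a quadratic form $U$ with $D(e)\le\|e\|_*^2\le U(e)\le2\|e\|_*^2$ such that, for every input sequence,*
$$\mathbb E\Delta U\le-\frac{U(e)}{16\tau}-D(e)+65\tau^2\,\mathbb E|\Delta v|^2.\tag{14}$$
*The increment $\Delta v$ may be correlated with $\Xi$.*

*Proof.* We use the standard converse Lyapunov construction
$$U(e):=\|e\|_*^2+\frac1{4\tau}\sum_{t\ge0}\mathbb E\|e^t\|_*^2,$$
where $e^t$ is the zero-input trajectory from $e$. Lemma 1 and (10) give the stated bounds, together with $\mathbb EU(\Phi e)\le(1-\frac1{8\tau})U(e)-D(e)$. By Young's inequality and (9),
$$U(e^+)\le\big(1+\tfrac1{16\tau}\big)U(\Phi e)+4\tau(1+16\tau)|\Delta v|^2.$$
Taking expectations and using $\tau>4$ proves (14). □

We write $U_x,D_x$ for the block with input $x$, and $U_g,D_g$ for the block with input $G(x)$.

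### 4.3 Weighted Mean and Disagreement

Define
$$\theta:=\frac1M\Big(\sum_ix_i+\frac{\gamma\beta_0}2\langle\mathbf 1,\pi a\rangle_*\Big),\qquad M:=N+\frac{\gamma\beta_0}2\|\pi\mathbf 1\|_*^2.$$
By (7), $\mathbf 1^\top(y-x)+\frac\rho2\mathbf 1^\top\omega=0$. The consensus terms therefore cancel in the drift of $\theta$, leaving
$$\mathbb E\Delta\theta=-\frac{\gamma\beta_0\delta}M\sum_iu_i.\tag{15}$$
The next lemma replaces the timescale separation of [4, 5].

**Lemma 3.** *On an ideal network, let $\zeta$ be the distance from $(x,a)$ to $\mathcal K:=\{(\mathbf 1w,\mathbf 1w+z):w\in\mathbb R^n,\ z\in Z\}$ in the norm $(|x|^2+\frac\gamma2\|a\|_*^2)^{1/2}$. There is $c_0>0$ such that, for all $\gamma\in(0,2)$,*
$$|x-\mathbf 1\theta|\le\zeta,\qquad\zeta^+\le\big(1-c_0\gamma(2-\gamma)\big)\zeta+\gamma\delta|u|.$$

*Proof.* Here $\Lambda=I$ and $\mathbf 1\perp Z$, so $\pi\mathbf 1=\mathbf 1$. The projection of $(x,a)$ onto $\mathcal K$ thus has first component $\mathbf 1\theta$, which gives the first bound.

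For $u=0$, the update of $(x,a)$ is linear and fixes $\mathcal K$ pointwise. By (3b) and (8), it decreases the squared norm by
$$\gamma(2-\gamma)|y-x|^2+\tfrac\gamma2\rho(1-\alpha)|\omega|^2.\tag{16}$$
Suppose that $y=x$ and $\omega=0$. Then $(I-P)Ay=0$, so $y=\mathbf 1w$ by connectivity, and (7) gives $a-\mathbf 1w\in Z$. Thus the quadratic form $|y-x|^2+|\omega|^2$, which does not depend on $\gamma$, vanishes exactly on $\mathcal K$. It therefore dominates a positive multiple of $\zeta^2$, uniformly in $\gamma\in(0,2)$.

Applying (16) to $(x,a)$ minus its projection proves the contraction. The input adds a vector of norm $\gamma\delta|u|$. □

### 4.4 Proof of Theorem 1

Translate $x$ and $a$ so that $x^\star=0$. This changes $1+|x|$ by a bounded factor. Hence Assumption 2 persists with other constants, and the clipping radius remains comparable to $1+|x_i|$.

Below, $C$ denotes constants that depend only on the graph, the costs, $\rho$ and $\alpha$. In particular $N\le M\le C$. Integrating (i) and (ii) along rays and using (2), we get
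$$\frac{\psi(|w|)}C\le|\nabla f(w)|\le C\psi(|w|),\qquad\frac{|w|\psi(|w|)}C\le F(w)\le C|w|\psi(|w|).\tag{17}$$
The maximum in (ii) is attained by its first entry if $p\le2$, and by its second if $p\ge2$. So, for $0<k\le1$,
$$|w|,|w'|\le CR,\quad|w-w'|\le CkR\quad\Longrightarrow\quad|\nabla f_i(w)-\nabla f_i(w')|\le Ck^\nu\psi(R).\tag{18}$$

Let $\eta\in(0,1)$ be small compared with the constants below, none of which depends on it. Set $k:=\eta^{2/\nu}$, $\bar\delta:=k^2$ and $\sigma:=\gamma(2-\gamma)\le1$, so that $\gamma\delta\le\sigma k^2$. We show that the bounds
$$F(\theta)\le R\psi(R),\qquad\zeta\le kR,\qquad U_g\le\eta^2\psi(R)^2\tag{19}$$
imply the same bounds at the next iteration with $R^+:=(1-c_2\gamma\delta)R$.

*Size of the step.* By (17), (19) and Lemma 3, $|\theta|,|x_i|\le CR$. Since $|s-JG(x)|^2\le U_g$, (18) gives
$$|s_i-\nabla f(\theta)|\le C\eta\psi(R),\qquad|s_i|\le C\psi(R).\tag{20}$$
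If $p\le2$ or $R\le1$, then (i) gives $\|H_i^{-1}\|\le C/\varphi(R)$, and so $|u_i|\le CR$. If $p>2$ and $R>1$, clipping gives $|u_i|\le CR$ directly. By (15), $|\Delta\theta|\le C\gamma\delta R$.

*Disagreement and tracking error.* Lemma 3 yields
$$\zeta^+\le(1-c_0\sigma)kR+C\sigma k^2R\le(1-c_0\sigma/2)kR.\tag{21}$$
Hence $|\Delta x|\le\zeta+\zeta^++\sqrt N|\Delta\theta|\le CkR$, and (18) gives $|\Delta G|\le C\eta^2\psi(R)$. By (14),
$$U_g^+\le\big(1-\tfrac1{16\tau}+C\eta^2\big)\eta^2\psi(R)^2\le\big(1-\tfrac1{32\tau}\big)\eta^2\psi(R)^2.\tag{22}$$

*Descent.* By (18),
$$F(\theta^+)\le F(\theta)+\langle\nabla f(\theta),\Delta\theta\rangle+C\gamma\delta\eta R\psi(R).$$
If $F(\theta)\le R\psi(R)/2$, then $F(\theta^+)\le(\frac12+C\gamma\delta)R\psi(R)\le\frac34R\psi(R)$.

Otherwise, (17) gives $|\theta|\ge R/C$ and $|\nabla f(\theta)|\ge\psi(R)/C$. Since $|x_i-\theta|\le kR$, every $|x_i|$ is comparable to $R$. Thus $\|H_i^{-1}\|\le C/\varphi(R)$ for all $i$, and any clipping factor in (4) is at least $1/C$. By (iii) at $\theta$, some agent also has $H_i\preceq C\varphi(R)I$. Using (20) and $\psi(R)^2/\varphi(R)=R\psi(R)$, we obtain
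$$\sum_i\langle\nabla f(\theta),u_i\rangle\ge(1/C-C\eta)R\psi(R).$$
Together with (15), this shows that in both cases
$$F(\theta^+)\le(1-\gamma\delta/C)R\psi(R).\tag{23}$$

By (2), $\psi(R^+)\ge(1-c_2\gamma\delta)^{\bar\nu}\psi(R)$. Since $\gamma\delta\le\sigma\le1$, the bounds (21)–(23) give (19) with $R^+$ for a small enough $c_2$, independent of $\gamma$ and $\delta$.

Finally, let $b^\star:=\Gamma G(\mathbf 1x^\star)$. At time $0$ we have $|\theta|,\zeta\le CR^0$, and $U_g\le C\psi(R^0)^2$ by (ii). By (2) and (17), (19) then holds with $R$ a fixed multiple of $R^0$. Since (19) implies $|x_i|\le CR$, induction proves (5). □

### 4.5 Proof of Theorem 2

*Disagreement.* Let $w:=y-Jx-\delta u$. Then $\Delta x_i=\gamma\xi_i(w-\Pi x)_i$ and $|w|^2\le D_x/2+2\delta^2|u|^2$. Since $\gamma\le1$,
$$\mathbb E\Delta|\Pi x|^2\le\gamma\beta_0(|w|^2-|\Pi x|^2),\qquad\mathbb E|\Delta x|^2\le2\gamma^2\beta_0(|w|^2+|\Pi x|^2).$$
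Define
$$W:=\frac{|\Pi x|^2}{\gamma\beta_0}+U_x,\qquad Q:=\frac23|\Pi x|^2+\frac{D_x}3+\frac{U_x}{16\tau},\qquad Q':=Q+\delta^2|u|^2.$$
Then $Q\ge\frac23\gamma\beta_0W$ and $\mathbb E|\Delta x|^2\le4\gamma^2\beta_0Q'$. We apply (14) to both blocks, using $130\gamma^2\tau^2\le\frac13$ and $|\Delta G|\le L|\Delta x|$. This gives
$$\mathbb E\Delta W\le-Q+3\delta^2|u|^2,\qquad\mathbb E\Delta U_g\le-\frac{U_g}{16\tau}-D_g+L^2Q'.\tag{24}$$

*Weighted mean.* We have $\|\mathbf 1\|_*^2\le N(1-\alpha)\tau$, so $N\le M\le2N$. Let $\bar x$ be the average of the $x_i$, and let $e$ be the error of the block with input $x$. Then
$$\theta-\bar x=\frac{\gamma\beta_0}{2M}\langle\mathbf 1,e+\pi\Gamma\Pi x\rangle_*.$$
By (9), $N|\theta-\bar x|^2\le\gamma^2\beta_0^2\tau(U_x/2+\tau|\Pi x|^2)$. Therefore
$$|x-\mathbf 1\theta|^2=|\Pi x|^2+N|\theta-\bar x|^2\le2\min\{Q,\gamma\beta_0W\}.\tag{25}$$
Similarly, the identity $M\Delta\theta=\mathbf 1^\top\Delta x+\frac{\gamma\beta_0}2\langle\mathbf 1,\alpha\pi\Xi\omega\rangle_*$ gives
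$$N\,\mathbb E|\Delta\theta|^2\le2\,\mathbb E|\Delta x|^2+\tfrac12\gamma^2\beta_0^2\tau D_x\le\tfrac12\gamma\beta_0Q'.\tag{26}$$

*Descent.* Let $g:=\nabla f(\theta)$. By (25), $|s-\mathbf 1g|^2\le D_g/2+4L^2Q$. Polarization in the inner product defined by $H_i^{-1}$ gives
$$-2\langle g,u_i\rangle\le-|g|^2/\bar h-h|u_i|^2+|s_i-g|^2/h.$$
Set
$$\eta:=\frac{\gamma\beta_0\delta N}M\in\Big[\frac{\gamma\beta_0\delta}2,\gamma\beta_0\delta\Big],\qquad K:=\frac{2N\delta^2}{\eta h},\qquad\varepsilon:=\frac{\delta L}h\le\frac1{12}.$$
The descent lemma, (15), (26) and $|g|^2\ge2\mu F(\theta)$ yield
$$K\,\mathbb E\Delta F(\theta)\le-\frac{\eta\mu}{\bar h}KF(\theta)-\delta^2|u|^2+\frac{\delta^2D_g}{2h^2}+4\varepsilon^2Q+\varepsilon Q'.$$

Let $V:=KF(\theta)+W/4+\delta^2U_g/h^2$. Combining the last inequality with (24),
$$\mathbb E\Delta V\le-\frac{\eta\mu}{\bar h}KF(\theta)-\Big(\frac14-\varepsilon-5\varepsilon^2\Big)Q'-\frac1{16\tau}\frac{\delta^2U_g}{h^2}.$$
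The bracket is at least $1/8$. So the three terms of $V$ are multiplied here by rates of at least $\eta\mu/\bar h$, $\gamma\beta_0/3$ and $1/(16\tau)$. Each of these is at least $\beta_0\gamma\delta\mu/(2\bar h)$, which gives the claimed contraction of $\mathbb EV$.

By (25), strong convexity and $h/(\delta\mu)\ge12$,
$$|x-\mathbf 1x^\star|^2\le4\gamma\beta_0W+\frac{4N}\mu F(\theta)\le\frac{4\gamma\beta_0h}{\delta\mu}V.$$
We may thus take $C_0=4\gamma\beta_0hV^0/(N\delta\mu)$. The stated initialization has $\theta=\hat x$, $W=0$ and $U_g\le4\tau|G(x^0)|^2$, which gives the explicit value. □

### 4.6 Proof of Theorem 3

The states that are constant on each side of the bipartition form an invariant set. Label the sides $\{i,j\}=\{1,2\}$, and let $m:=1/(1+\rho d)$, $g:=f'$ and $H:=f''$. On this set, $s_i=mg(x_i)+(1-m)b_i$ and
$$\begin{aligned}x_i^+&=x_i+\gamma(1-m)(a_i-x_i)-\gamma\delta\,s_i/H(x_i),\\a_i^+&=(1-\alpha)a_i+\alpha(1-2m)a_j+2\alpha m\,x_j,\\b_i^+&=(1-\alpha)b_i+\alpha(1-2m)b_j+2\alpha m\,g(x_j).\end{aligned}\tag{27}$$
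The dynamics commutes with exchanging the sides and with changing all signs. It also satisfies
$$|a^+|_\infty\le|a|_\infty+2|x|_\infty,\qquad|b^+|_\infty\le|b|_\infty+2g(|x|_\infty).\tag{28}$$

**Part (a).** Set $x_i^t=(-1)^tR$ and $(a_i^t,b_i^t)=-\frac{\alpha m}{1-\alpha m}(x_i^t,g(x_i^t))$. The last two equations of (27) hold. With $T:=m(1-\alpha)/(1-\alpha m)\in(0,1)$, the first becomes
$$\frac{g(R)}{RH(R)}=\frac{2-\gamma(1-T)}{\gamma\delta T}.$$
The right side exceeds $1$. The left side tends to $1$ as $R\to0$ and, since $p\le1$, to infinity as $R\to\infty$. Hence a solution $R>0$ exists.

In the remaining parts $p>2$. Then $H$ is even and increasing on $[0,\infty)$, and for $x\ge0$ and $k\ge1$,
$$H(kx)\le k^{p-2}H(x),\qquad kg(x)\le g(kx)\le k^{p-1}g(x),\qquad\frac{xH(x)}{p-1}\le g(x)\le xH(x).\tag{29}$$

**Part (b).** The consensus term can pull one side close to the origin, where its Hessian is small. The gradient received from the other side then throws it far away. We show that this can repeat forever, using the nested-interval argument familiar from one-dimensional dynamics [7].

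Let $K:=7\cdot4^{p-1}$ and $\varepsilon:=2\alpha\gamma m(1-m)\le\gamma/2$. Let $\Omega$ be the set of states with $x_1=X$ and $x_2=-Y$ such that
$$Y\ge Y_0,\qquad|a|_\infty\le KY,\qquad|b|_\infty\le Kg(Y),\qquad r:=\varepsilon X/Y\in[\tfrac12,2].$$
The number $Y_0>0$ is chosen below. On $\Omega$ we have $\varepsilon X/2\le Y\le\gamma X$. The constants in $O(\cdot)$ depend only on $p,m,\alpha$, and we take $\gamma\le1/K$ small enough in terms of them.

Start in $\Omega$ at time $0$. If $|x|_\infty\le2X$ up to a time $t\le2$, then (28) and (29) give
$$|a^{t+1}|_\infty\le13X,\qquad|b^{t+1}|_\infty,\ |s^t|_\infty\le7g(2X).\tag{30}$$
If moreover $|x_i^t|\ge Y/4$, then
$$\gamma\delta|s_i^t|/H(x_i^t)\le14\gamma\delta(16/\varepsilon)^{p-2}X\le\gamma^2X=O(\gamma Y),\tag{31}$$
provided $\delta\le\delta_0\gamma^{p-1}$ with $\delta_0:=(\alpha m(1-m)/8)^{p-2}/14$. Applying (27), (30) and (31) step by step, we obtain $x_1^t=X(1+O(\gamma))$ for $t\le3$, and
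$$x_2^1=-Y(1+O(\gamma)),\qquad a_2^1=2\alpha mX+O(Y),\qquad x_2^2=Y(r-1+O(\gamma)).\tag{32}$$

In particular, $|g(x_2^t)|\le g(2Y)\le2\gamma g(X)$ for $t\le2$. Since $|b^0|_\infty=O(\gamma)g(X)$, we have $b_1^1=O(\gamma)g(X)$ and $b_2^1\ge0$. Hence $b_2^2\ge2\alpha m\,g(X/2)-O(\gamma)g(X)$. For some $c'>0$ it follows that
$$s_2^2\ge c'g(X),\qquad x_2^3=-\gamma\delta\,s_2^2/H(x_2^2)+O(\gamma X).\tag{33}$$

Let $\Psi$ be the continuous map that performs three iterations, exchanges the sides, and changes all signs. The image of a state in $\Omega$ has $X'=-x_2^3$ and $Y'=x_1^3\in[X/2,2X]$, so $Y'\ge2Y$. By (29) and (30), it satisfies $|a'|_\infty\le KY'$ and $|b'|_\infty\le Kg(Y')$. The image therefore lies in $\Omega$ whenever $r':=\varepsilon X'/Y'\in[\frac12,2]$. From (31)–(33) we read off three facts.

- If $r=\frac12$, then $x_2^2\le-Y/4$. Hence $x_2^3=O(\gamma X)$ and $r'<\frac12$.
- If $r=2$, then $x_2^2>0$.
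- If $x_2^2=0$, then $X'\ge c'\gamma\delta g(X)-O(\gamma X)$. Since $g(X)/X\to\infty$, a large enough $Y_0=Y_0(\gamma,\delta)$ ensures $r'>2$.

Call a path from a compact interval into $\Omega$ *crossing* if $r$ attains both $\frac12$ and $2$ along it. On such a path $x_2^2$ vanishes somewhere, so $r'$ takes values below $\frac12$ and above $2$. Hence $\Psi$ maps the restriction of the path to some compact subinterval onto a crossing path.

An initial crossing path is obtained by fixing $Y=Y_0$ and $a=b=0$ and varying $X$. Repeating the argument gives nested compact intervals. A point in their intersection stays in $\Omega$ under all iterates of $\Psi$, and its $Y$ at least doubles each time.

**Part (c).** Let $\ell:=(1-\gamma)^2/4$ and $K:=7(2/\ell)^{p-1}$. Consider the states with
$$|x_1|=X,\qquad|x_2|=Y\ge1,\qquad X/Y\ge r_0,\qquad|a|_\infty\le KY,\qquad|b|_\infty\le Kg(Y).$$
This set has nonempty interior, and by symmetry we may assume $x_1=X$. Constants may now depend on $\gamma$ and $\delta$, but not on $r_0$, which we take large.

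By (27) and (29), $x_2^1=O(Y)$, and for $t=0,1$ we have $a_1^t=O(Y)$ and $b_1^t=O(g(Y))$. So, for $t=0,1$,
$$x_1^{t+1}=\Big(1-\gamma(1-m)-\gamma\delta m\frac{g(x_1^t)}{x_1^tH(x_1^t)}\Big)x_1^t+O(Y).$$
The bracket lies in $[1-\gamma,1]$, and thus $x_1^1,x_1^2\in[\ell X,2X]$.

Next, $s_2^1=2\alpha m(1-m)g(X)+O(g(Y))$ and $H(x_2^1)=O(Y^{p-2})$, while the other terms in $x_2^2$ are $O(X)$. Therefore $|x_2^2|\ge c'X(X/Y)^{p-2}$ for some $c'>0$. By (28), $|a^2|_\infty\le7X\le Kx_1^2$ and $|b^2|_\infty\le5g(2X)\le Kg(x_1^2)$.

Since $p>3$, for large $r_0$ the new ratio satisfies
$$|x_2^2|/x_1^2\ge\tfrac{c'}2(X/Y)^{p-2}\ge(X/Y)^{(p-1)/2}.$$
After two iterations and an exchange of sides, the state is thus back in the set. Its ratio has been raised at least to the power $(p-1)/2>1$, and induction completes the proof. □

## 5 A Regression Example

Consider smoothed $\ell_p$ regression with $p>1$, namely
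$$f_i(x)=\sum_{k=1}^{m_i}\ell(v_{ik}^\top x-w_{ik}),\qquad\ell(r):=(1+r^2)^{p/2}.$$
Suppose that any $n$ of the regressors $v_{ik}$ are linearly independent. The second derivative $\ell''(r)$ is comparable to $\varphi(|r|)$.

Let $1<p\le2$, $m_i\ge n$ and $N\ge n$. Condition (i) holds because each agent's regressors span $\mathbb R^n$, and (ii) is inherited from $\ell$. A unit vector $e$ is orthogonal to at most $n-1$ regressors, so by compactness $\max_i\min_k|v_{ik}^\top e|$ is bounded away from zero. For large $|x|$, some agent therefore has all its residuals of order $|x|$ on a ball of radius proportional to $|x|$ around $x$. For bounded $|x|$ it suffices that $\ell''$ is bounded. This proves (iii).

By Theorem 1, the unmodified algorithms with fixed gains reach accuracy $\epsilon$ in $O(\log(R^0/\epsilon))$ iterations. In contrast, for $p<2$ even centralized gradient descent with a fixed stepsize needs order $R^{2-p}$ iterations to halve a large initial distance $R$, because its steps have length $O(R^{p-1})$.

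Now let $p>2$ and $m_i\ge2n-1$. For any two unit vectors, each agent has a regressor orthogonal to neither. By compactness this gives the lower bound in (1), and the upper bound is immediate. Theorem 1 then applies to the clipped algorithms.

## 6 Conclusions

On ideal networks, small gains guarantee global convergence of GIANT-ADMM and Jacobi-ADMM exactly for the growth exponents $1<p\le2$. In that range only the stepsize needs to be small, and a local clipping extends the guarantee to all $p>2$. For strongly convex costs with Lipschitz gradients, explicit gains give a rate proportional to the square root of the spectral gap, also under the random network model of Assumption 4. Extending Theorem 1 to random networks remains open.
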